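\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pmax}{\textsc{Max}}
\newcommand{\pmin}{\textsc{Min}}
\newcommand{\val}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}

\title[Strategy Recovery in One Step]{A One-Step Reduction to Strategy Recovery for Stochastic Mean Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mamino proved that knowing the values of a perfect information stochastic
mean payoff game does not make it easier, up to polynomial time reductions,
to find optimal positional strategies. We give a shorter proof, which uses
one construction, one oracle call, and no discounted games.
\end{abstract}

\maketitle

This note is about finite zero-sum stochastic games of perfect information
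with the mean payoff criterion, which we call simply \emph{games}. A game~$G$
has finitely many \emph{states}, each owned by one of the players \pmax\
and~\pmin. At a state~$s$ the owner picks an \emph{action}~$A$ from a finite
nonempty set. Then \pmin\ pays \pmax\ the \emph{reward}~$r(A)$, and the play
moves to the state~$t$ with probability~$p(s,A,t)$. Rewards and probabilities
are rational and written in binary. If the play starts at~$s$, and \pmax\
and \pmin\ follow strategies $\sigma$ and~$\tau$, the resulting actions
$A_0,A_1,\dotsc$ have \emph{mean payoff}
\[
\val(G,s,\sigma,\tau)=
\mathbb E\Bigl[\,\liminf_{T\to\infty}\frac1T\sum_{i<T}r(A_i)\Bigr].
\]

A strategy is \emph{positional} if it prescribes one fixed action at each
state of its player. By the theorem of Gillette, Liggett and
Lippman~\cite{Gil57,LL69}, there are numbers~$\val(G,s)$, the \emph{values},
and positional strategies $\sigma^*,\tau^*$ such that
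\[
\val(G,s,\sigma,\tau^*)\le\val(G,s)\le\val(G,s,\sigma^*,\tau)
\]
for all states~$s$ and all strategies $\sigma,\tau$. Strategies with this
property of $\sigma^*$ or~$\tau^*$ are called \emph{optimal}. Apply the same
theorem after deleting the actions that a given positional strategy rejects.
It shows that the opponent has a positional \emph{best reply}, that is, one
which is best from all starting states at once.

Two positional strategies turn a game into a Markov chain, with a transition
matrix~$P$ and a column vector of rewards~$r$. In a finite chain the average
reward converges almost surely, so the mean payoffs from the various states
form the vector
\[
\val(P,r)=\lim_{T\to\infty}\frac1T\sum_{i<T}P^ir.
\]
If all entries of~$P$ are positive, there is a unique stationary
distribution~$\mu$, which we write as a row vector, and every entry
of~$\val(P,r)$ equals~$\mu r$. Apart from linear algebra, we need only these
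textbook facts and the theorem quoted above.

To \emph{solve a game strategically} is to find an optimal positional strategy
for each player. \emph{Strategy recovery} is the same task when the values of
all states are supplied with the input. Andersson and Miltersen~\cite{AM09}
showed that recovery takes linear time for several related classes of games,
and asked about mean payoff. Mamino answered with the following
equivalence~\cite[Theorem~1]{Mam15}. The statement about the number of calls
is a by-product of the proof given here.

\begin{theorem}\label{main}
For stochastic mean payoff games, strategy recovery and strategic solution
are equivalent under polynomial time Turing reductions. Moreover, one oracle
call suffices in each direction.
\end{theorem}

Mamino's proof, the only earlier one known to us, is a chain of reductions.
It invokes \cite{AM09} to pass to the values of a discounted game, and
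expresses each of those values as the value of a separate mean payoff game
that keeps restarting from one state. Each such game is then linked to a
mirror copy of itself, so that all values become~$0$. Dorfman and
Zwick~\cite{DZ26} recently proved the analogue for deterministic games. They
take a product with a mirror copy, and extract strategies by self-reducibility
and peeling, with polynomially many calls.

We keep Mamino's idea of the mirror copy, but apply it to the given game
directly, and let restarts land on a uniformly random state of either copy.
The payoff then approximates an average over all starting states. Against
best replies the terms of this average all have the same sign, so a single
inequality yields optimality at every state.

\begin{definition}\label{double}
Let $G$ be a game with $n$ states. Its \emph{mirror}~$\bar G$ is a disjoint
copy of~$G$ in which every state has the opposite owner and every reward has
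the opposite sign. For rational $0<\eps<1$, the game~$G_\eps$ has the $2n$
states of $G\sqcup\bar G$, with their owners, actions and rewards. After each
action, the next state is drawn as in $G\sqcup\bar G$ with
probability~$1-\eps$, and uniformly among all $2n$ states with
probability~$\eps$.
\end{definition}

Each player of~$G_\eps$ has both roles of~$G$, one in each copy. Thus a
positional strategy of either player is a pair of positional strategies
of~$G$, the first for \pmax\ and the second for~\pmin. When \pmax\ plays
$(\sigma,\tau)$ and \pmin\ plays $(\sigma',\tau')$, the strategy $\sigma$
meets~$\tau'$ in~$G$, and $\sigma'$ meets~$\tau$ in~$\bar G$.

Playing both roles at once goes back to von Neumann's symmetrization of matrix
games~\cite{BN50}, and the uniform jump is familiar from PageRank~\cite{BP98}.
The jump makes $G_\eps$ ergodic in the sense of Chatterjee and
Ibsen-Jensen~\cite{CI14}, who also use ergodic games to approximate the values
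of simple stochastic games. In Lemma~\ref{sign} below we use the classical
gain and bias equations (see~\cite[Chapter~8]{Put94}). We choose~$\eps$ by
Cramer's rule, as is done for the discount factor in~\cite{GM08}, the
precursor of~\cite{AM09}.

\begin{lemma}\label{zero}
Every state of~$G_\eps$ has value~$0$.
\end{lemma}

\begin{proof}
Suppose that both players use the same pair $(\sigma,\tau)$. Exchanging the
two copies preserves the transition matrix, which is positive, and hence
preserves its unique stationary distribution. The exchange also negates the
rewards, so the mean payoff is~$0$ from every state. Either player can
therefore obtain~$0$ against an optimal positional strategy of the other, by
copying it. So each value is both at most~$0$ and at least~$0$.
\end{proof}

\begin{lemma}\label{sign}
Let $P$ be an $N\times N$ stochastic matrix and $r$ a reward vector. Suppose
that their entries are fractions over a common denominator, and that this
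denominator and all numerators are at most the integer~$M$ in absolute value.
Put
\[
K=(2NM)^{2N},\qquad \eps=\frac1{3NK^2},\qquad
P_\eps=(1-\eps)P+\eps U,
\]
where every row of~$U$ is the uniform distribution $u=(1/N,\dotsc,1/N)$.
If\/ $\val(P_\eps,r)\ge0$, then the entries of\/~$\val(P,r)$ have a
nonnegative sum.
\end{lemma}

\begin{proof}
Consider the following linear system in the unknown vectors $g$ and~$h$:
\begin{equation*}\tag{$\star$}
(I-P)g=0,\qquad g+(I-P)h=r.
\end{equation*}
Any solution has $g=\val(P,r)$, because $\sum_{i<T}P^ir=Tg+h-P^Th$. Applied
to the zero reward vector, this shows that the kernel and the image of $I-P$
meet only in~$0$. Their dimensions add up to~$N$, so $(\star)$ is solvable for
every~$r$.

After clearing the denominator, $(\star)$ consists of $2N$ equations with
integer data of absolute value at most~$M$. Take a largest nonsingular square
submatrix of the coefficient matrix, set the remaining unknowns to~$0$, and
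apply Cramer's rule. All the determinants involved are integers of absolute
value at most $(2N)!\,M^{2N}\le K$. We obtain a solution in which
$|h_i|\le K$ for all~$i$, and the entries of~$g$ have a common denominator at
most~$K$.

The stationary distribution~$\mu$ of~$P_\eps$ satisfies
\[
\mu(I-P)=\eps(u-\mu P).
\]
Multiplying on the right by~$g$ gives $\mu g=ug$. Multiplying by~$h$ then
gives
\[
\mu r-ug=\eps(u-\mu P)h\le2\eps K<\frac1{NK},
\]
since $u$ and $\mu P$ are probability vectors. By hypothesis $\mu r\ge0$, so
$\sum_ig_i=Nug>-1/K$. This sum is a fraction with denominator at most~$K$, so
it cannot be negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Recovery reduces to strategic solution by discarding the values.

Conversely, let $G$ be a game with $n$ states. Write its rewards and
probabilities over the product of their denominators, and let $M$ be the
largest absolute value among this product and the resulting numerators. Take
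$\eps$ as in Lemma~\ref{sign} with $N=2n$. It has polynomially many bits, so
$G_\eps$ can be built in polynomial time. By Lemma~\ref{zero}, the
game~$G_\eps$ with the zero vector is a valid instance of strategy recovery.
Let $(\sigma,\tau)$ be the optimal positional strategy of \pmax\ that the
oracle returns. We claim that $\sigma$ and~$\tau$ are optimal in~$G$.

Let $\tau'$ and~$\sigma'$ be positional best replies in~$G$ to $\sigma$
and~$\tau$ respectively (the reduction need not compute them). For every
state~$s$,
\begin{equation*}\tag{$\star\star$}
\val(G,s,\sigma,\tau')\le\val(G,s)\le\val(G,s,\sigma',\tau).
\end{equation*}
Let $P$ and~$r$ describe the chain on $G\sqcup\bar G$, without jumps, in which
\pmax\ plays $(\sigma,\tau)$ and \pmin\ plays $(\sigma',\tau')$. In~$G_\eps$
the same strategies have transition matrix~$P_\eps$. Since $(\sigma,\tau)$ is
optimal there, $\val(P_\eps,r)\ge0$. By Lemma~\ref{sign} the entries
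of~$\val(P,r)$ have a nonnegative sum, that is,
\[
\sum_{s\in G}\val(G,s,\sigma,\tau')-\sum_{s\in G}\val(G,s,\sigma',\tau)\ge0.
\]
Hence equality holds throughout~$(\star\star)$ for every~$s$. So $\sigma$
and~$\tau$ secure the value from every state even against best replies, and
both are optimal.
\end{proof}

To conclude, observe that the reduction reads only \pmax's half of the
oracle's answer. Thus finding an optimal positional strategy for one player is
already as hard as the general problem, even in symmetric games of value~$0$
in which every action leads to every state with positive probability. On the
other hand, $G_\eps$ has random moves even when $G$ has none, so the argument
does not give the deterministic theorem of~\cite{DZ26}.

\begin{thebibliography}{Mam15}

\bibitem[AM09]{AM09}
D.~Andersson and P.~B. Miltersen.
The complexity of solving stochastic games on graphs.
In \emph{Algorithms and Computation}, LNCS 5878, 112--121. Springer, 2009.

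\bibitem[BN50]{BN50}
G.~W. Brown and J.~von Neumann.
Solutions of games by differential equations.
In \emph{Contributions to the Theory of Games I}, Ann. of Math. Studies 24,
73--79. Princeton University Press, 1950.

\bibitem[BP98]{BP98}
S.~Brin and L.~Page.
The anatomy of a large-scale hypertextual Web search engine.
\emph{Computer Networks and ISDN Systems} 30:107--117, 1998.

\bibitem[CI14]{CI14}
K.~Chatterjee and R.~Ibsen-Jensen.
The complexity of ergodic mean-payoff games.
In \emph{Automata, Languages, and Programming}, LNCS 8573, 122--133.
Springer, 2014. Full version: arXiv:1404.5734.

\bibitem[DZ26]{DZ26}
D.~Dorfman and U.~Zwick.
Strategy recovery for Mean-Payoff Games is as hard as solving them from
scratch. arXiv:2610.25188, 2026.

\bibitem[Gil57]{Gil57}
D.~Gillette.
Stochastic games with zero stop probabilities.
In \emph{Contributions to the Theory of Games III}, Ann. of Math. Studies 39,
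179--187. Princeton University Press, 1957.

\bibitem[GM08]{GM08}
V.~Gurvich and P.~B. Miltersen.
On the computational complexity of solving stochastic mean-payoff games.
arXiv:0812.0486, 2008.

\bibitem[LL69]{LL69}
T.~M. Liggett and S.~A. Lippman.
Stochastic games with perfect information and time average payoff.
\emph{SIAM Review} 11:604--607, 1969.

\bibitem[Mam15]{Mam15}
M.~Mamino.
Strategy recovery for stochastic mean payoff games.
arXiv:1506.04641, 2015.

\bibitem[Put94]{Put94}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\end{thebibliography}

\end{document}
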